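\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}

\title{Sharp Limits on the Decay Rate of Energy-Based PD Control\\ for a Lightly Loaded Knuckle Boom Crane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A knuckle boom crane has four actuators with which to damp two directions of swing. Ambrosino and Garone showed that a PD law with gravity compensation stabilises it, but gave no rate of convergence. This paper asks how fast such a law can be when its gains are arbitrary matrices, with $K_p$ symmetric positive definite and $K_d+K_d^T$ positive semidefinite. We study the local exponential rate of their rigid, frictionless model, at targets where the two links are not both horizontal. The answer depends on two explicit coupling rates $c_1\le c_2$, both proportional to the square root of the payload mass. As this mass tends to zero, the optimal rate is asymptotic to $F(c_2/c_1)\,c_1$ for an explicit function $F$ with four regimes, the middle two giving $\sqrt{(2+\sqrt3)c_1c_2}$ and $(2+\sqrt3)c_1$. The exception is a window inside $1.14<c_2/c_1<1.48$, where our upper and lower bounds differ by at most $1.5\%$. The gains are constructed explicitly. They achieve the stated rate whenever $\sqrt3\,c_2$ is at most the pendulum frequency, and for light payloads they beat every diagonal tuning by at least $24\%$. The main tool is a sharp determinant inequality for dissipative matrices, which measures how the two swings compete for the same actuators.
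\end{abstract}

\section{Introduction}

The time that a crane needs to place a load depends largely on how quickly the swing dies out. Energy-based controllers are attractive for this task because they use only joint measurements and come with a simple stability proof. However, they can dissipate the energy of the swing only after it has passed into the joints. When the payload is light compared with the crane this transfer is slow, and high gains do not help, since they merely lock the joints.

\medskip

Knuckle boom cranes have a slewing tower, a boom, a jib and a hoist. In \citet{AG} the authors derive a model with six degrees of freedom and use LaSalle's principle to show that four independent PD loops with gravity compensation, a scheme that goes back to \citet{TA}, give asymptotic stability. Their Lyapunov function still decreases if the scalar gains are replaced by suitable matrices. Since there are twice as many actuators as swing directions, it is natural to ask how much can be gained by letting the joints cooperate.

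\medskip

The related literature can be divided into estimates for given gains and optimisation over the gains. In the first group, \citet{CBS} relate the gains of passivity-based controllers to the transient response of mechanical systems. In the second, the case of one joint and one swing is essentially the tuned mass damper, whose best decay rate occurs at a double pair of poles \citep{Ya,Kr}. Absorbers with two masses are optimised in \citet{As} and \citet{AY}, and absorbers with several degrees of freedom are optimised numerically in \citet{ZN}. In \citet{HO} and \citet{BGMO} the spectral abscissa is minimised over polynomial families with one affine constraint, without a passivity requirement.

\medskip

The closest mathematical work is that of \citet{DS}. Their Theorem~6.3 shows that a dissipative $N\times N$ matrix $A$ has an eigenvalue of modulus at most $\cot(\pi/4N)|Ae|$ for every unit vector $e$. The vectors that arise here also satisfy $Ae\perp e$. For one such vector the constant becomes $\cot(\pi/2N)$, a close relative of the inequalities of \citet{Pi} and \citet{HH}. The crane has two such vectors, and bounds for one vector at a time do not determine its optimal rate. We obtain joint bounds, one of them by adapting the variational argument of \citet{Kn} for factors of polynomials; see also \citet{Bo}. We know of no earlier determination of the best rate when several undamped modes share several actuated joints.

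\medskip

The contributions, all for the local rate of the rigid frictionless model at targets where the links are not both horizontal, are the following.
\begin{enumerate}
\item An upper bound $(1+o(1))F(r)c_1$ on the decay rate as the payload mass tends to zero, uniform over all gains with $K_p=K_p^T>0$ and $K_d+K_d^T\ge0$. Here $r=c_2/c_1$ is the ratio of the two coupling rates. For every mass, the rate is at most $3.5F(r)c_1$.
\item Explicit gains that attain $F(r)c_1$ whenever $\sqrt3\,c_2$ is at most the pendulum frequency. In a window inside $1.14<r<1.48$ they attain it only up to a factor $1.015$, and there the exact optimum is left open.
\item A proof that, for light payloads, no diagonal tuning is optimal at any such target, together with sharp light-payload inequalities for any number of joints and swing modes of a common frequency.
\end{enumerate}

\medskip

Section 2 recalls the model and Section 3 formulates the problem. Section 4 contains the design, the upper bounds and the main result, Theorem~\ref{th:main}. Section 5 evaluates the formulas on examples. A polynomial inequality is proved in Appendix A.

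\section{Dynamic Model}

We use the kinetic and potential energies of \citet{AG}. The actuated coordinates $q_a=[\alpha,\beta,\gamma,d]^T$ are the slew angle, the elevations of the boom and of the jib, and the cable length. The tangential and radial swing angles are $\theta_1$ and $\theta_2$. The links have masses $m_B,m_J$, lengths $l_B,l_J$ and moments of inertia $I_B,I_J$. The tower has moment of inertia $I_{tot}$, and the payload is a point mass $m$ on a rigid massless cable. Writing $S$ and $C$ for sine and cosine, the position of the payload in a frame that turns with the tower is
\[
\big[\,l_BC_\beta+l_JC_\gamma+dS_{\theta_2},\quad dC_{\theta_2}S_{\theta_1},\quad l_BS_\beta+l_JS_\gamma-dC_{\theta_1}C_{\theta_2}\,\big]^T .
\]
If $v_p$ is its absolute velocity, the energies are
\[
T=\tfrac12I_0\dot\alpha^2+\tfrac12[\dot\beta,\dot\gamma]H[\dot\beta,\dot\gamma]^T+\tfrac12m|v_p|^2,
\qquad U=U_0(q_a)+mgd(1-C_{\theta_1}C_{\theta_2}),
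\]
where $U_0$ is the potential energy with a vertical cable and
\begin{align*}
I_0&=I_{tot}+\tfrac14m_Bl_B^2C_\beta^2+m_J(l_BC_\beta+\tfrac12l_JC_\gamma)^2,\\
H&=\begin{bmatrix}I_B+\frac14m_Bl_B^2+m_Jl_B^2&\frac12m_Jl_Bl_JC_{\beta-\gamma}\\[2pt] \frac12m_Jl_Bl_JC_{\beta-\gamma}&I_J+\frac14m_Jl_J^2\end{bmatrix}>0 .
\end{align*}

Fix a target $q_d=[\alpha_d,\beta_d,\gamma_d,d_d]^T$, and from now on evaluate $I_0$ and $H$ there. Define
\[
\omega=\sqrt{g/d_d},\qquad l_0=l_BC_{\beta_d}+l_JC_{\gamma_d},\qquad b=[l_BS_{\beta_d},\,l_JS_{\gamma_d}]^T,
\]
\[
\nu=[0,\,l_BC_{\beta_d},\,l_JC_{\gamma_d},\,-1]^T,\qquad
M_0=\diag(I_0,H,0)+m\nu\nu^T,\qquad
B_0=\begin{bmatrix}l_0&0&0\\0&-b^T&0\end{bmatrix}\in\R^{2\times4}.
\]
Let $\tilde q=q_a-q_d$, and let $\tilde p\in\R^2$ be the horizontal displacement of the payload. To first order $\tilde p=B_0\tilde q+d_d[\theta_1,\theta_2]^T$. Hence the quadratic parts of $T$ and $U-U_0$ are
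\begin{equation}\label{eq:quad}
\tfrac12\dot{\tilde q}^TM_0\dot{\tilde q}+\tfrac12m|\dot{\tilde p}|^2
\qquad\text{and}\qquad \tfrac12m\omega^2|\tilde p-B_0\tilde q|^2 .
\end{equation}
Taking $\nu^T\tilde q$ as the fourth coordinate turns $M_0$ into $\diag(I_0,H,m)$ and leaves $B_0$ unchanged. Therefore
\begin{equation}\label{eq:c}
\frac{m\omega^2}{4}B_0M_0^{-1}B_0^T=\diag(c_{\rm t}^2,c_{\rm r}^2),\qquad
c_{\rm t}=\frac\omega2\sqrt{\frac{ml_0^2}{I_0}},\qquad c_{\rm r}=\frac\omega2\sqrt{m\,b^TH^{-1}b}.
\end{equation}
We call $c_{\rm t}$ and $c_{\rm r}$ the tangential and radial \emph{coupling rates}, and write $c_1\le c_2$ for these two numbers in increasing order.

\medskip

A square matrix $A$ is \emph{dissipative} if $A+A^*\le0$. Two standard properties will be used.

\medskip\noindent
\textbf{Property 1.} If $A$ is dissipative and $\re x^*Ax=0$, then $A^*x=-Ax$. In particular, the kernel and the range of $A$ are orthogonal complements. The inverse of an invertible dissipative matrix is dissipative.

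\medskip\noindent
\textbf{Property 2.} Dissipative matrices of a fixed size with bounded eigenvalues are bounded. Indeed, in a Schur basis the $2\times2$ minors of $A+A^*$ give $|A_{jk}|^2\le4|A_{jj}||A_{kk}|$ \citep{DS}.

\section{Control objective}

Consider the control law
\begin{equation}\label{eq:law}
u=-K_p\tilde q-K_d\dot q_a+\nabla U_0(q_a).
\end{equation}
The law of \citet{AG} is the case of positive diagonal $K_p$ and $K_d$.

\begin{assumption}\label{as:gain}
The gains are constant real matrices with $K_p=K_p^T>0$ and $K_d+K_d^T\ge0$.
\end{assumption}

\begin{assumption}\label{as:target}
The target satisfies $d_d>0$, $|\beta_d|<\pi/2$, $|\gamma_d|<\pi/2$ and $(\beta_d,\gamma_d)\ne(0,0)$.
\end{assumption}

Gains satisfying Assumption~\ref{as:gain} are called \emph{admissible}. For them, the function $V=T+U-U_0+\frac12\tilde q^TK_p\tilde q$ is locally positive definite and satisfies $\dot V=-\dot q_a^TK_d\dot q_a\le0$. The matrix $K_d$ need not be symmetric. Assumption~\ref{as:target} gives $c_1>0$, and by \eqref{eq:c} the ratio
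\[
r=c_2/c_1\ge1
\]
does not depend on $m$. At the excluded target $\beta_d=\gamma_d=0$, the linearisation has the poles $\pm\ii\omega$ for all gains.

\medskip

By \eqref{eq:c} the rows of $B_0M_0^{-1/2}$ are orthogonal. After ordering the two swing directions, we can thus choose $W$ with $W^TW=M_0$ and $\sqrt m\,B_0W^{-1}=2G/\omega$, where $G=[\diag(c_1,c_2)\ \ 0]$. Put
\[
x=W\tilde q,\qquad y=\sqrt m\,\tilde p,\qquad K_p=W^TKW,\qquad K_d=W^TDW .
\]
By \eqref{eq:quad}, the linearised closed loop is
\begin{equation}\label{eq:lin}
\ddot x+D\dot x+Kx=2G^T(\omega y-2Gx),\qquad \ddot y=-\omega(\omega y-2Gx).
\end{equation}
We also consider \eqref{eq:lin} with $n$ joints and $p\le n$ swing modes. Then $G=[\diag(c_1,\dots,c_p)\ \ 0]\in\R^{p\times n}$ with $0<c_1\le\dots\le c_p$, and we put $N=n+p$. The crane has $(n,p,N)=(4,2,6)$. In the state $[\dot y,\ \omega y-2Gx,\ \dot x,\ K^{1/2}x]$, the system matrix is the real dissipative $2N\times2N$ matrix
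\begin{equation}\label{eq:A}
\A=\begin{bmatrix}0&-\omega I&0&0\\ \omega I&0&-2G&0\\0&2G^T&-D&-K^{1/2}\\0&0&K^{1/2}&0\end{bmatrix}.
\end{equation}

The \emph{decay rate} is $\sigma=-\max\re\lambda$, taken over the eigenvalues $\lambda$ of $\A$. When $\sigma>0$, it is the supremum of the exponents $\eta$ for which the state error $\xi$ of the nonlinear closed loop satisfies an estimate $|\xi(t)|\le \mathrm{const}\cdot e^{-\eta t}|\xi(0)|$ near the target. The objective is to find
\[
\sigma^*=\sup\{\sigma:\ K_p,K_d\text{ admissible}\}.
\]
The gains may depend on $m$ and on the target, and no bound is placed on their size.

\medskip

To express the answer, let $\chi_r(\varphi)=\arccot(r\tan\varphi)$ for $0\le\varphi<\pi/2$. Let $\varphi_r$ be the least $\varphi\in[\pi/12,\pi/10]$ such that
\begin{equation}\label{eq:phi}
5\chi_r(\varphi)+\chi_r(\pi/2-5\varphi)\ge\pi/2,
\end{equation}
and define
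\begin{equation}\label{eq:F}
F(r)=\min\Big\{\sqrt3\,r,\ \ \sqrt{(2+\sqrt3)\,r},\ \ \cot\varphi_r\Big\}.
\end{equation}
Four values of $r$ play a special role:
\[
r_1=\frac{\sqrt{6+\sqrt{33}}}3\approx1.142,\quad r_2=\frac{14+3\sqrt3}{13}\approx1.477,\quad r_3=2+\sqrt3,\quad r_4=r_3^2\approx13.93 .
\]
Inequality \eqref{eq:phi} is strict at $\varphi=\pi/10$, and it holds at $\varphi=\pi/12$ exactly when $r\le r_4$. So $\varphi_r=\pi/12$ for $r\le r_4$. For $r>r_4$, the angle $\varphi_r$ lies in $(\pi/12,\pi/10)$ and gives equality in \eqref{eq:phi}. Since $\cot(\pi/12)=2+\sqrt3$,
\[
F(r)c_1=\begin{cases}\sqrt3\,c_2,&1\le r\le r_1,\\ \sqrt{(2+\sqrt3)c_1c_2},&r_2\le r\le r_3,\\ (2+\sqrt3)c_1,&r_3\le r\le r_4,\\ c_1\cot\varphi_r,&r>r_4 .\end{cases}
\]

\section{Control design and stability analysis}

Both the design and the upper bounds reduce to one matrix problem. We say that a matrix $A$ has a \emph{$(c_1,\dots,c_p)$-frame} if there are $2p$ orthonormal vectors $e_1,\dots,e_p,f_1,\dots,f_p$ with
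\[
Ae_j=c_jf_j,\qquad j=1,\dots,p .
\]
The problem is to move the spectrum of a dissipative $N\times N$ matrix with a given frame as far to the left as possible.

\subsection{Design of the gains}

The proportional gain tunes every joint mode to the pendulum frequency. The classical low-pass to band-pass substitution of filter theory then gives the poles exactly.

\begin{lemma}\label{le:real}
Let $A$ be a real dissipative $N\times N$ matrix with a real $(c_1,\dots,c_p)$-frame and eigenvalues $-\ell_1,\dots,-\ell_N$. There are admissible gains, with $K=\omega^2I$, for which \eqref{eq:lin} has the characteristic polynomial $\prod_j(s^2+2\ell_js+\omega^2)$.
\end{lemma}

\begin{proof}
Complete $e_1,\dots,e_p,f_1,\dots,f_p$ to an orthonormal basis. By Property 1, in this basis
\[
A=\begin{bmatrix}0&-G\\G^T&-L\end{bmatrix},\qquad L+L^T\ge0 .
\]
Choose $K=\omega^2I$ and $D=2L$. For the crane, this means
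\begin{equation}\label{eq:gains}
K_p=\omega^2M_0,\qquad K_d=2W^TLW .
\end{equation}
With $\zeta=(s^2+\omega^2)/(2s)$, the characteristic polynomial of \eqref{eq:lin} is
\[
(s^2+\omega^2)^p\det\Big((s^2+\omega^2)I+2sL+\frac{4s^2G^TG}{s^2+\omega^2}\Big)
=(2s)^N\zeta^p\det\Big(\zeta I+L+\frac{G^TG}\zeta\Big),
\]
which equals $(2s)^N\det(\zeta I-A)$.
\end{proof}

To construct $A$, let $J$ be the shift $(u_1,\dots,u_N)\mapsto(0,u_1,\dots,u_{N-1})$, which is also the extremal matrix in \citet{HH}. Put
\[
A_0=(J-I)(J+I)^{-1}.
\]
All its eigenvalues equal $-1$. It is dissipative, because $x^TA_0x=|Ju|^2-|u|^2$ for $x=(J+I)u$.

Identify $\R^{N-1}$ with the vectors whose last entry vanishes. On this subspace $J$ is isometric. Call a subspace of $\R^{N-1}$ \emph{isotropic} if the form $u^TJu'$ is symmetric on it. Such a subspace has an orthonormal basis $u^{(j)}$ with $u^{(j)T}Ju^{(k)}=\kappa_j\delta_{jk}$. The vectors $(J\pm I)u^{(j)}$ are mutually orthogonal and have squared lengths $2(1\pm\kappa_j)$. After normalisation they form a frame of $A_0$ with
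\begin{equation}\label{eq:kappa}
c_j^2=\frac{1-\kappa_j}{1+\kappa_j}.
\end{equation}

Call $u\in\R^{N-1}$ even or odd if reversing its $N-1$ entries gives $u$ or $-u$. Reversal transposes the form $u^TJu'$. Hence the even vectors form an isotropic subspace, and $u^T(J+J^T)u'=0$ when $u$ is even and $u'$ is odd. The orthogonal vectors $s_k=(\sin(jk\pi/N))_{j=1}^{N-1}$, $1\le k<N$, diagonalise the symmetric part of the form, with eigenvalues $\cos(k\pi/N)$. They are even when $k$ is odd. Thus $\spn(s_1,s_3,\dots,s_{2p-1})$ gives a frame with
\begin{equation}\label{eq:sine}
c_j=\tan\frac{(2j-1)\pi}{2N},\qquad j=1,\dots,p .
\end{equation}

\begin{lemma}\label{le:design}
Let $(n,p)=(4,2)$ and $\sqrt3\,c_2\le\omega$. There are admissible gains of the form \eqref{eq:gains} with $\sigma=F(r)c_1$ if $r\notin(r_1,r_2)$, and with $\sigma\ge F(r)c_1/1.015$ if $r\in(r_1,r_2)$.
\end{lemma}

\begin{proof}
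In the first four cases we find a frame of $A_0$ with the required ratio $r$, and then multiply $A_0$ by the factor $\sigma$ that produces the required $c_1$. All these frames of $A_0$ have $\sqrt3\,c_2\ge1$, so that $\sigma\le\omega$. Lemma~\ref{le:real} then gives the polynomial $(s^2+2\sigma s+\omega^2)^6$, whose roots have real part $-\sigma$. It is therefore enough to show that the frame of $A_0$ has $F(r)c_1=1$, or $F(r)c_1\le1.015$ in Case 2.

\medskip\noindent
\emph{Case 1: $1\le r\le r_1$.} For $t\ge1$ and $(\xi,\eta)\ne0$, take the even and odd vectors
\[
u=(\xi,\ t(\xi-\eta),\ \eta,\ t(\xi-\eta),\ \xi),\qquad u'=(1,\ t,\ 0,\ -t,\ -1).
\]
They are orthogonal and $u^TJu'=u'^TJu=0$. They span an isotropic plane with
\[
\kappa_1=\frac{2t(\xi^2-\eta^2)}{2\xi^2+\eta^2+2t^2(\xi-\eta)^2},\qquad \kappa_2=\frac t{1+t^2}.
\]
The extreme values of $\kappa_1$ are the roots of $(1+3t^2)\kappa^2+t\kappa-2t^2=0$. Hence $\kappa_1$ takes every value between $0$ and
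\begin{equation}\label{eq:kmax}
\frac{4t}{1+w},\qquad w=\sqrt{9+24t^2}.
\end{equation}
For $t=1$, formula \eqref{eq:kappa} gives $c_2^2=1/3$, while $c_1^2$ covers $[6-\sqrt{33},\,1/3]$. This yields every $r\in[1,r_1]$, with $F(r)c_1=\sqrt3\,c_2=1$.

\medskip\noindent
\emph{Case 2: $r_1<r<r_2$.} Keep $\kappa_1$ at its maximum \eqref{eq:kmax} and let $t$ run from $1$ to $\sqrt3$. At the end point $c_2^2=(4-\sqrt3)/(4+\sqrt3)$ and $c_1c_2=2-\sqrt3$, so $r=r_2$. By continuity every $r\in(r_1,r_2)$ occurs. Along the path $c_2$ increases, $w\le9$, and
\[
\frac{d}{dt}\log(c_1c_2)=-\frac{12(w+9)}{w(w^2+6w+21)}+\frac{t^2-1}{1+t^2+t^4}
=-\frac{12(9-w)}{w(w^2-6w+21)}\le0 .
\]
At $t=1.235$ one has $c_1^2<0.2217$ and $c_2^2<0.3432$. It follows that $\sqrt3\,c_2<1.015$ for $t\le1.235$, and that $\sqrt{(2+\sqrt3)c_1c_2}<1.015$ for $t\ge1.235$. In both cases $F(r)c_1<1.015$.

\medskip\noindent
\emph{Case 3: $r_2\le r\le r_3$.} Let $\hat J$ be the orthogonal map $(u_1,\dots,u_6)\mapsto(-u_6,u_1,\dots,u_5)$, which agrees with $J$ on $\R^5$. The four sequences $\sin(j\pi/6)$, $\cos(j\pi/6)$, $\sin(j\pi/2)$, $\cos(j\pi/2)$, $1\le j\le6$, span a $\hat J$-invariant space $\mathcal W$. On it, $\hat A=(\hat J-I)(\hat J+I)^{-1}$ is skew-symmetric, with eigenvalues $\pm\ii\tan(\pi/12)$ and $\pm\ii$. Moreover
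\[
\mathcal W\cap\R^5=\spn(s_1,s_3,u'),\qquad u'=(1,\sqrt3,0,-\sqrt3,-1).
\]
The frame of any isotropic plane in this space is an orthonormal basis of $\mathcal W$ with $\hat Ae_j=c_jf_j$. Computing $\det\hat A$ in this basis gives
\[
c_1c_2=\tan(\pi/12)=2-\sqrt3 .
\]
Choose a nonzero $u\in\spn(s_1,s_3)$ with $u^T(J-J^T)u'=0$. Then $u$ is a null vector of the skew form on $\mathcal W\cap\R^5$, so every plane through $u$ in this space is isotropic. This connected family contains $\spn(s_1,s_3)$, for which $r=r_3$. It also contains $\spn(u,u')$, for which $c_2^2=(4-\sqrt3)/(4+\sqrt3)$ and $r=r_2$. Thus every $r\in[r_2,r_3]$ occurs, with $(2+\sqrt3)c_1c_2=1$.

\medskip\noindent
\emph{Case 4: $r_3\le r\le r_4$.} The planes $\spn(s_1,\ s_3\cos t+s_5\sin t)$ are isotropic. They have $c_1=2-\sqrt3$, while $c_2$ covers $[1,\,2+\sqrt3]$.

\medskip\noindent
\emph{Case 5: $r>r_4$.} Here one eigenvalue separates from the others. For the given $c_1,c_2$, put
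\[
\ell_1=\dots=\ell_5=\sigma=c_1\cot\varphi_r,\qquad \ell_6=c_1\tan5\varphi_r\ge\sigma .
\]
Then $\sum_j\arctan(c_1/\ell_j)=\pi/2$, and equality in \eqref{eq:phi} gives $\sum_j\arctan(c_2/\ell_j)=5\pi/2$. So the even part of $\prod_j(s+\ell_j)$ vanishes at $\ii c_1$ and $\ii c_2$.

Let $a_j=\sqrt{\ell_j}$, $\Omega_{jk}=\operatorname{sgn}(k-j)a_ja_k$ and $A=\Omega-aa^T$. This matrix is dissipative and triangular, with eigenvalues $-\ell_j$. In the identity
\[
\det(sI-A)=\det(sI-\Omega)\,\big(1+a^T(sI-\Omega)^{-1}a\big),
\]
the function $\det(sI-\Omega)$ is even and $a^T(sI-\Omega)^{-1}a$ is odd. Hence $\pm\ii c_1$ and $\pm\ii c_2$ are eigenvalues of the skew-symmetric matrix $\Omega$. In each of the two corresponding orthogonal invariant planes, choose a unit vector $e_j\perp a$ and put $f_j=\Omega e_j/c_j$. This is a frame of $A$.

Finally, let $\psi=\chi_r(\varphi_r)<\pi/10$. Then $\sigma=c_2\tan\psi\le\omega$ and $\ell_6=c_2\cot5\psi$, so $2\sigma\ell_6\le\frac25c_2^2\le\omega^2$. Together with $\ell_6\ge\sigma$, this places the roots of $s^2+2\ell_6s+\omega^2$ in $\re s\le-\sigma$. Lemma~\ref{le:real} gives the rate $\sigma$.
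\end{proof}

\subsection{Limits for arbitrary admissible gains}

For $2\le2k\le N$ define
\[
\Gamma_{N,k}=\prod_{j=1}^k\cot\frac{(2j-1)\pi}{2N},
\]
which increases with $N$. The following inequality is the main tool. By \eqref{eq:sine} it is sharp for all $N$ and $k$.

\begin{lemma}\label{le:prod}
Let $A$ be a complex dissipative $N\times N$ matrix with spectrum in $\re\lambda\le-\sigma<0$. Let $e_1,\dots,e_k$ be orthonormal, with $e_l^*Ae_j=0$ for all $j,l$. Then $2k\le N$ and
\[
\sigma^k\le\Gamma_{N,k}\prod_{j=1}^k|Ae_j| .
\]
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$. A unitary change of the $e_j$ makes the vectors $Ae_j$ orthogonal, and by Hadamard's inequality it does not increase the product of their lengths. We may therefore assume that we have a $(c_1,\dots,c_k)$-frame, with $c_j>0$ because $A$ is invertible. In particular $2k\le N$.

Write $-\ii A^{-1}=X+\ii Y$ with $X,Y$ Hermitian. Then $Y\ge0$, and the eigenvalues $\mu_j$ of $X+\ii Y$ satisfy $|\mu_j|\le1$ and $\im\mu_j>0$. Since $A^{-1}f_j=e_j/c_j$ is orthogonal to $f_j$, we have $Yf_j=0$ and $Xf_j=-\ii e_j/c_j$. The compression of $X$ to the span of the frame thus has a determinant of modulus $\prod_jc_j^{-2}$. Order the eigenvalues $\xi_j$ of $X$ by decreasing modulus. Compression does not increase singular values, so
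\begin{equation}\label{eq:comp}
\prod_{j=1}^kc_j^{-2}\le\prod_{j=1}^{2k}|\xi_j| .
\end{equation}

For any Hermitian $E$ one has $|\det E|\le|\det(E-\ii Y)|$. For $Y>0$ this follows by diagonalising $Y^{-1/2}EY^{-1/2}$, and in general by continuity. Take $E=yI-X$ with $y$ real, and use the inequality of arithmetic and geometric means:
\[
\prod_{j=1}^N|y-\xi_j|\le\prod_{j=1}^N|y-\mu_j|\le(y^2-2\tau y+1)^{N/2},\qquad \tau=\frac1N\sum_j\re\mu_j\in(-1,1).
\]
Give $\R^2$ the Euclidean norm $(y^2-2\tau yz+z^2)^{1/2}$ and put
\[
P(y,z)=\prod_{j\le2k}(y-\xi_jz),\qquad Q(y,z)=\prod_{j>2k}(y-\xi_jz).
\]
Then $|PQ|\le1$ on the unit circle, which contains $(0,1)$ and $(1,0)$. Lemma~\ref{le:kneser} gives
\[
\prod_{j\le2k}|\xi_j|=|P(0,1)|\,|Q(1,0)|\le\Gamma_{N,k}^2 .
\]
Together with \eqref{eq:comp}, this proves the claim.
\end{proof}

The first and last regimes of $F$ need a second inequality. For $\re\lambda<0$ and $h>0$, let $\vartheta(\lambda,h)\in(0,\pi/2)$ be half the angle under which the segment $[-\ii h,\ii h]$ is seen from $\lambda$.

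\begin{lemma}\label{le:angle}
Let $A$ be a complex dissipative matrix with a $(c_1,\dots,c_p)$-frame, where $0<c_1\le\dots\le c_p$, and with eigenvalues $\lambda_j$ in $\re\lambda\le-\sigma<0$. Then
\begin{equation}\label{eq:angle}
\sum_j\vartheta(\lambda_j,c_k)\ge\frac{k\pi}2\quad(1\le k\le p),\qquad
\sum_j\Big(\frac\pi2-\vartheta(\lambda_j,c_p)\Big)\ge\frac\pi2 .
\end{equation}
Moreover, $h\cot\vartheta(\lambda_j,h)$ is at least $\sigma$ and is non-increasing in $h$.
\end{lemma}

\begin{proof}
Suppose that an $N\times N$ matrix $Z$ has $\im Z=(Z-Z^*)/2\ii>0$. Let $\Theta(Z)$ be the sum of the arguments of its eigenvalues, each taken in $(0,\pi)$. A compression $Z_1$ of $Z$ to a $k$-dimensional subspace and its Schur complement $Z_2$ also have positive definite imaginary parts. Since $\det Z=\det Z_1\det Z_2$, the number $\Theta(Z)-\Theta(Z_1)-\Theta(Z_2)$ is a multiple of $2\pi$. It is continuous along $Z+\ii\eta I$, $\eta\ge0$, and tends to zero as $\eta\to\infty$, so it vanishes. Therefore
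\begin{equation}\label{eq:Theta}
\Theta(Z)\ge\Theta(Z_1),\qquad N\pi-\Theta(Z)\ge k\pi-\Theta(Z_1).
\end{equation}

Now let $Z=(A-\ii hI)(A+\ii hI)^{-1}=I-2\ii h(A+\ii hI)^{-1}$. Then $\im Z\ge0$, and the eigenvalues of $Z$ have the arguments $2\vartheta(\lambda_j,h)$. The orthogonal vectors $x_j=(A+\ii hI)e_j$ satisfy $x_l^*Zx_j=(c_j^2-h^2)\delta_{jl}$. For $h>c_k$, the compression of $Z$ to $\spn(x_1,\dots,x_k)$ is negative definite. For $h<c_p$, its compression to $\spn(x_p)$ is positive. Apply \eqref{eq:Theta} to $Z+\ii\eta I$, let $\eta\downarrow0$, and then let $h$ tend to $c_k$ or $c_p$. This gives \eqref{eq:angle}.

For the last statement, put $a=-\re\lambda_j$ and $\Lambda=h\cot\vartheta(\lambda_j,h)$. The formula $\cot2\vartheta=(|\lambda_j|^2-h^2)/(2ah)$ becomes
\[
\Lambda+h^2\Big(\frac1a-\frac1\Lambda\Big)=\frac{|\lambda_j|^2}a .
\]
The left side increases with $\Lambda$ and equals $a$ at $\Lambda=a$, so $\Lambda\ge a\ge\sigma$. For $\Lambda\ge a$ the left side is non-decreasing in $h$, so $\Lambda$ is non-increasing in $h$.
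\end{proof}

We now return to the closed loop. Let $\delta_j$ denote the standard basis vectors and, in the blocks of \eqref{eq:A}, put
\[
v_j=\tfrac1{\sqrt2}[\ii\delta_j,\ \delta_j,\ 0,\ 0],\qquad t_j=[0,\ 0,\ \delta_j,\ 0],\qquad j=1,\dots,p .
\]
These $2p$ vectors are orthonormal, and for all gains
\begin{equation}\label{eq:frame}
(\A-\ii\omega I)v_j=\sqrt2\,c_jt_j .
\end{equation}
Lemma~\ref{le:prod}, applied to $\A-\ii\omega I$, gives for every payload mass
\begin{equation}\label{eq:crude}
\sigma^k\le2^{k/2}\,\Gamma_{2N,k}\,c_1\cdots c_k,\qquad 1\le k\le p .
\end{equation}
For light payloads only the poles near $\ii\omega$ matter. The next lemma uses this to halve the dimension and remove the factor $\sqrt2$. It makes no assumption on the behaviour of the gains.

\begin{lemma}\label{le:limit}
Fix $\omega$ and $0<\hat c_1\le\dots\le\hat c_p$. Consider a sequence of systems \eqref{eq:lin} with admissible gains and $c_j=\varepsilon\hat c_j$, where $\varepsilon\to0$ and $\sigma/\varepsilon\to\hat\sigma\in(0,\infty)$. Then there is a dissipative operator $A$, on a space of dimension $N'\le N$ containing $v_1,\dots,v_p$, with spectrum in $\re\lambda\le-\hat\sigma$ and with
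\[
v_l^*Av_j=0,\qquad |Av_j|\le\hat c_j\qquad\text{for all }j,l .
\]
If $N'=N$, then $A$ has a $(\hat c_1,\dots,\hat c_p)$-frame.
\end{lemma}

\begin{proof}
The matrices $R_\varepsilon=\varepsilon(\A-\ii\omega I)^{-1}$ are dissipative, and their eigenvalues have modulus at most $\varepsilon/\sigma$. By Property 2, a subsequence converges to a dissipative matrix $R$. Let $\Pi$ be the orthogonal projection onto its range, and let $N'$ be its rank. By Property 1, $R$ is invertible on its range. Let $A$ be this inverse, which is dissipative.

The eigenvalues of $A$ are the finite limits of $(\lambda-\ii\omega)/\varepsilon$, where $\lambda$ runs over the eigenvalues of $\A$. They therefore have real part at most $-\hat\sigma$. The real matrix $\A$ has at most $N$ eigenvalues in the open upper half-plane, so $N'\le N$.

By \eqref{eq:frame}, $v_j=\sqrt2\,\hat c_jRt_j$. Hence $v_j$ lies in the range of $R$ and
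\[
Av_j=\sqrt2\,\hat c_j\Pi t_j,\qquad v_l^*\Pi t_j=v_l^*t_j=0 .
\]
Let a bar denote entrywise conjugation. The resolvent identity gives
\[
2\ii\omega R_\varepsilon\bar R_\varepsilon=\varepsilon(R_\varepsilon-\bar R_\varepsilon)\to0 .
\]
Thus $R\bar R=0$, so the ranges of $\Pi$ and $\bar\Pi$ are orthogonal. Since $t_j$ is real, $2|\Pi t_j|^2=|\Pi t_j|^2+|\bar\Pi t_j|^2\le1$. This proves $|Av_j|\le\hat c_j$.

Suppose that $N'=N$. Then $\Pi+\bar\Pi=I$, and all eigenvalues of $\A$ tend to $\pm\ii\omega$. By Property 2, a further subsequence of $\A^{-1}$ converges to a real matrix $E$. Passing to the limit in $R_\varepsilon-\varepsilon\A^{-1}=\ii\omega\A^{-1}R_\varepsilon$ gives $\ii\omega E\Pi=\Pi$. Combined with its conjugate, this yields
\[
\ii\omega E=\Pi-\bar\Pi=2\Pi-I .
\]
On the other hand, $\A^{-1}t_j=[0,0,0,-K^{-1/2}\delta_j]$ is orthogonal to every $t_l$. Hence $t_l^*(2\Pi-I)t_j=0$, and the vectors $f_j=\sqrt2\,\Pi t_j$ are orthonormal. With $e_j=v_j$ they form the required frame.
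\end{proof}

\subsection{The optimal rate}

\begin{theorem}\label{th:main}
Consider the crane with the control law \eqref{eq:law}, under Assumptions~\ref{as:gain} and~\ref{as:target}.
\begin{enumerate}
\item[(i)] If $\sqrt3\,c_2\le\omega$, the gains \eqref{eq:gains} attain $\sigma=F(r)c_1$ for $r\notin(r_1,r_2)$, and $\sigma\ge F(r)c_1/1.015$ for $r\in(r_1,r_2)$.
\item[(ii)] With the crane and the target fixed, $\limsup_{m\to0}\sigma^*/c_1\le F(r)$.
\item[(iii)] For every $m>0$, $\sigma^*\le3.5\,F(r)c_1$.
\end{enumerate}
In particular,
\[
\lim_{m\to0}\frac{\sigma^*}{c_1}=F(r)\qquad\text{for every }r\notin(r_1,r_2).
\]
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{le:design}. By \eqref{eq:F},
\begin{equation}\label{eq:Flow}
F(r)\ge\min\{\sqrt{3r},\ \cot(\pi/10)\}.
\end{equation}
With $2N=12$, inequality \eqref{eq:crude} gives $\sigma\le10.75\,c_1$ and $\sigma^2\le36.7\,c_1c_2$. Since $10.75<3.5\cot(\pi/10)$ and $36.7<3\cdot3.5^2$, part (iii) follows.

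For (ii), take masses tending to zero and admissible gains along which $\sigma/c_1$ tends to $\hat\sigma=\limsup\sigma^*/c_1$. By (i) and (iii), $0<\hat\sigma<\infty$. Apply Lemma~\ref{le:limit} with $\varepsilon=c_1$, $\hat c_1=1$ and $\hat c_2=r$.

If $N'\le5$, Lemma~\ref{le:prod} gives $\hat\sigma\le\Gamma_{5,1}=\cot(\pi/10)$ and $\hat\sigma^2\le\Gamma_{5,2}\,r=\sqrt5\,r$. Then $\hat\sigma\le F(r)$ by \eqref{eq:Flow}.

If $N'=6$, the operator $A$ has a $(1,r)$-frame. We bound $\hat\sigma$ by each of the three terms in \eqref{eq:F}. Lemma~\ref{le:angle} with $k=2$ gives $6\arctan(r/\hat\sigma)\ge\pi$, that is,
\[
\hat\sigma\le\sqrt3\,r .
\]
Lemma~\ref{le:prod} with $k=2$ gives
\[
\hat\sigma^2\le\Gamma_{6,2}\,r=(2+\sqrt3)\,r .
\]
For the third term, put $\varphi=\arccot\hat\sigma$ and $a_j=\vartheta(\lambda_j,1)$. The last statement of Lemma~\ref{le:angle} shows that $a_j\le\varphi$ and $\tan\vartheta(\lambda_j,r)\ge r\tan a_j$. Hence \eqref{eq:angle} gives
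\[
\sum_{j=1}^6a_j\ge\frac\pi2,\qquad \sum_{j=1}^6\chi_r(a_j)\ge\frac\pi2 .
\]
In particular $\varphi\ge\pi/12$. If $\varphi\ge\pi/10$, then $\varphi\ge\varphi_r$. Otherwise, note that $\chi_r$ is decreasing and convex, because $\chi_r'(a)=-r/(\cos^2a+r^2\sin^2a)$. Decrease the $a_j$, keeping them non-negative, until their sum is $\pi/2$. They then lie in $[\pi/2-5\varphi,\ \varphi]$. Bounding $\chi_r$ by its chord on this interval gives
\[
\frac\pi2\le\sum_{j=1}^6\chi_r(a_j)\le5\chi_r(\varphi)+\chi_r(\pi/2-5\varphi).
\]
Again $\varphi\ge\varphi_r$. Thus $\hat\sigma\le\cot\varphi_r$, which completes the proof.
\end{proof}

The same lemmas apply to any number of joints.

\begin{theorem}\label{th:general}
Consider \eqref{eq:lin} with $p\le n$, $N=n+p$ and $\omega$ fixed. As the $c_j$ tend to zero with fixed ratios,
\[
\limsup\frac{(\sigma^*)^k}{c_1\cdots c_k}\le\Gamma_{N,k},\qquad k=1,\dots,p .
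\]
If the $c_j$ are proportional to $\tan((2j-1)\pi/2N)$, all $p$ quotients converge to these bounds. In particular, for one swing mode, $\sigma^*/c_1\to\cot(\pi/(2n+2))$.
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:crude} and Lemmas~\ref{le:limit} and~\ref{le:prod}. The matching gains come from \eqref{eq:sine} and Lemma~\ref{le:real}, applied to $\sigma A_0$ with $\sigma\le\omega$.
\end{proof}

Let $\sigma_{\rm d}$ be the supremum of $\sigma$ over the diagonal gains of \citet{AG}.

\begin{corollary}\label{co:diag}
Under Assumption~\ref{as:target}, $\sigma_{\rm d}\le c_{\rm t}$ for every $m$, and $\limsup_{m\to0}\sigma_{\rm d}/c_{\rm r}\le1+\sqrt2$. At each target, for all sufficiently small $m$,
\[
\sigma^*\ge1.24\,\sigma_{\rm d}.
\]
The factor can be replaced by $\sqrt3$ if $c_{\rm t}\le c_{\rm r}$, and by $2+\sqrt3$ if $r_3\le c_{\rm r}/c_{\rm t}\le r_4$.
\end{corollary}

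\begin{proof}
With diagonal gains the linearisation splits into a slewing system with $(n,p)=(1,1)$ and a luffing and hoisting system with $(n,p)=(3,1)$. For the second, Theorem~\ref{th:general} gives the constant $\cot(\pi/8)=1+\sqrt2$.

For the first we recover the known tuned-damper bound. The characteristic polynomial takes the value $-4c_{\rm t}^2\omega^2$ at $\ii\omega$. It is a product of two real factors $s^2+2a_js+b_j$ with $a_j\ge\sigma$, and each has modulus at least $2\sigma\omega$ at $\ii\omega$. Hence $\sigma\le c_{\rm t}$.

Now compare with Theorem~\ref{th:main}(i). The designed rate is always at least $\sqrt3\,c_1$, and equals $(2+\sqrt3)c_1$ for $r_3\le r\le r_4$. This settles the case $c_{\rm t}=c_1$. If $c_{\rm t}=c_2$, then $\limsup\sigma_{\rm d}/c_1\le\min\{r,1+\sqrt2\}$. The quotient $F(r)/\min\{r,1+\sqrt2\}$ is smallest at $r=1+\sqrt2$, where it equals $\sqrt{(2+\sqrt3)/(1+\sqrt2)}>1.243$. On $(r_1,r_2)$ it exceeds $1.58$, which absorbs the factor $1.015$.
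\end{proof}

\section{Numerical results}

The values in this section are evaluations of the formulas above, not time-domain simulations.

\medskip

\textit{Scenario 1.} For $r=2+\sqrt3$, one optimal design can be written in a form that is easy to check. Take $c_2=\sigma\le\omega$, $c_1=(2-\sqrt3)\sigma$, and use \eqref{eq:gains} with
\[
L=\frac{2\sigma}3\,aa^T+(2+\sqrt3)\,\sigma\,(\delta_3\delta_4^T-\delta_4\delta_3^T),\qquad a=[\sqrt3-1,\ 1,\ \sqrt3+1,\ 0]^T .
\]
For $\sigma=1$, the even and odd parts of $\det(\zeta I-A)$ are $\zeta^6+15\zeta^4+15\zeta^2+1$ and $6\zeta^5+20\zeta^3+6\zeta$. By scaling, the closed-loop polynomial is $(s^2+2\sigma s+\omega^2)^6$. The weakly coupled swing decays at $3.73$ times the best rate of a single joint with the same coupling, while the other swing keeps its best single-joint rate.

\medskip

\textit{Scenario 2.} The crane simulated in \citet{AG} has $m_B=300$\,kg, $m_J=250$\,kg, $m=100$\,kg, $l_B=2$\,m and $l_J=2.3$\,m. Its target has $\beta_d=30^\circ$, $\gamma_d=22^\circ$ and $d_d=2$\,m. The moments of inertia are not listed there, so we assume uniform links and $I_{tot}=100\,\mathrm{kg\,m^2}$. This gives $I_0\approx2283\,\mathrm{kg\,m^2}$ and
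\[
\omega\approx2.215\,\mathrm{s^{-1}},\qquad c_{\rm t}\approx0.896\,\mathrm{s^{-1}},\qquad c_{\rm r}\approx0.457\,\mathrm{s^{-1}},\qquad r\approx1.96 .
\]
Thus $\sqrt3\,c_2<\omega$, and Case 3 of the design applies. Table~\ref{tb} compares the rates. Its first row uses the fact that the four slewing poles sum to $-k_{d\alpha}/I_0$, with the published value $k_{d\alpha}=100$.

\begin{table}[ht]
\centering
\caption{Decay rates in Scenario 2.}\label{tb}
\begin{tabular}{lll}
Gains&Rate ($\mathrm{s^{-1}}$)&Source\\\hline
Published diagonal gains&at most $0.011$&sum of the poles\\
Any diagonal gains&at most $0.896$&Corollary~\ref{co:diag}\\
Gains \eqref{eq:gains}&$1.236$&Theorem~\ref{th:main}(i)\\
Any admissible gains&at most $3.88$&\eqref{eq:crude} with $k=2$\\\hline
\end{tabular}
\end{table}

\medskip

The designs have multiple poles. Their transients therefore contain polynomial factors, and their rate is sensitive to parameter errors, as \citet{HO} observe in a similar problem. They show how far tuning can go, and a practical design would normally give up part of this rate.

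\section{Conclusion}

This paper determined the best local decay rate of energy-based PD control for a rigid, frictionless knuckle boom crane in the light-payload limit, at targets where the links are not both horizontal. The result is exact for $r\notin(r_1,r_2)$ and accurate to $1.5\%$ inside that window. The optimal rate is of order $\sqrt m$, and reaching it requires gains that couple the joints. Three questions remain open: the exact constant for $r_1<r<r_2$, the exact optimum at a fixed payload mass, and the optimum when $K_d$ is required to be symmetric.

\appendix
\section{An inequality for factors of binary forms}

The following is a version for the circle of the inequality of \citet{Kn}, and the proof follows his variational method. For a real homogeneous polynomial on a Euclidean plane, $\|\cdot\|$ denotes the maximum modulus on the unit circle.

\begin{lemma}\label{le:kneser}
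Let $2\le2k\le N$. If $P$ and $Q$ are products of $2k$ and $N-2k$ nonzero real linear forms, respectively, then $\|P\|\,\|Q\|\le\Gamma_{N,k}^2\|PQ\|$.
\end{lemma}

\begin{proof}
Pairing the factors $j$ and $k+1-j$ shows that $\Gamma_{N,k}\ge1$, so we may assume $N>2k$. Normalise the linear factors. By compactness, there are $P,Q$ and unit vectors $u,v$ that maximise $|P(u)Q(v)|/\|PQ\|$. If $u=\pm v$, the maximum is at most $1$. Otherwise choose linear coordinates $(y,z)$ with $v=(1,0)$ and $u=(0,1)$. After rescaling,
\[
Q=\prod(y-az),\qquad P=\prod(z-by),\qquad P(u)=Q(v)=1,
\]
and $\Phi=PQ$ has the least norm among all choices of the real parameters $a$ and $b$.

\medskip\noindent
\emph{Step 1: the zeros are separated.} The identity $(y-az)(z-by)=ab\,(y-z/b)(z-y/a)$ and minimality give $|ab|\le1$ for each pair of parameters. So there is $\rho>0$ with $|a|\le\rho$ and $|b|\le1/\rho$ for all of them. On the projective line, the zeros of $Q$ lie in the arc $|y|\le\rho|z|$, which contains $u$. The zeros of $P$ lie in the arc $|y|\ge\rho|z|$, which contains $v$.

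\medskip\noindent
\emph{Step 2: $\Phi$ equioscillates.} Let $\mathcal M$ be the compact set of unit vectors, up to sign, at which $|\Phi|=\|\Phi\|$. List the $N$ zeros of $\Phi$ in cyclic order, with multiplicity. We claim that each of the $N$ closed arcs between consecutive zeros meets $\mathcal M$.

Suppose that one does not. The product $\Delta$ of the two corresponding linear factors then has a constant sign $s$ on $\mathcal M$. We construct a competitor $\Phi+\varepsilon\Phi_1+O(\varepsilon^2)$ with $\Phi_1/\Phi<0$ on $\mathcal M$. For small $\varepsilon>0$ it has smaller norm, which is a contradiction.

If $\Delta=(y-az)(z-by)$, replace it by $(y-az-s\varepsilon\rho^2z)(z-by-s\varepsilon y)$. On $\mathcal M$,
\[
\frac{\Phi_1}{\Phi}=-\frac{y^2-(a+\rho^2b)yz+\rho^2z^2}{|\Delta|}.
\]
The numerator is non-negative because $|a+\rho^2b|\le2\rho$. It can vanish only if $a=\rho^2b=\pm\rho$ and $y=az$. That point is a zero of $\Phi$, so it is not in $\mathcal M$.

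If both factors of $\Delta$ belong to $Q$, replace $\Delta$ by $\Delta-s\varepsilon z^2$. For small $\varepsilon$ this still has two real factors of the required form, since $s=1$ when the two zeros coincide. Now $\Phi_1/\Phi=-z^2/|\Delta|$ is negative on $\mathcal M\setminus\{v\}$. If $v\in\mathcal M$, then $P(v)\ne0$, and we also replace one parameter $b$ by $(1-\eta\varepsilon)b$. This adds to $\Phi_1/\Phi$ the function $\eta by/(z-by)$, which is continuous on $\mathcal M$ and equals $-\eta$ at $v$. For small $\eta>0$ the sum is negative on all of $\mathcal M$.

The case in which both factors belong to $P$ is symmetric. This proves the claim.

\medskip\noindent
\emph{Step 3: evaluation.} As a function of the Euclidean angle $\phi$, the form $\Phi$ is a trigonometric polynomial of degree $N$. By Step 2 it attains $\pm\|\Phi\|$ at $2N$ distinct points of $[0,2\pi)$. Hence $(\Phi')^2$ and $N^2(\|\Phi\|^2-\Phi^2)$ have the same $2N$ double zeros and the same leading terms, so they coincide. It follows that $\Phi=\|\Phi\|\cos N(\phi-\phi_0)$.

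The zeros are therefore equally spaced, and by Step 1 those of $P$ are consecutive. Put $\phi_j=(2j-1)\pi/2N$, and choose the origin of $\phi$ so that the zeros of $P$ are $\pm\phi_1,\dots,\pm\phi_k$. Up to constant factors,
\[
P=\prod_{j\le k}(\sin^2\phi-\sin^2\phi_j),\qquad
Q=(\cos\phi)^{N\bmod2}\prod_{k<j\le N/2}(\sin^2\phi_j-\sin^2\phi).
\]
By Step 1, $\sin^2\phi\ge\sin^2\phi_k$ at $u$, and $\sin^2\phi\le\sin^2\phi_{k+1}$ at $v$. Hence $|P(u)|\le|P(\pi/2)|$ and $|Q(v)|\le|Q(0)|$. Since $\|\Phi\|=|P(0)Q(0)|$, the maximum is at most
\[
\frac{|P(\pi/2)|}{|P(0)|}=\prod_{j\le k}\cot^2\phi_j=\Gamma_{N,k}^2 .\qedhere
\]
\end{proof}

\end{document}
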